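\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Note on the Largest Spectral Entropy of a Boolean Function with Given Influences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller, Mossel and Schlank bounded the spectral entropy of a function on the
discrete cube by $\sum_i h(\Inf_i)$, where $\Inf_i$ are the influences and $h$
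is the binary entropy. Their argument makes no use of Booleanity. We show that
Boolean functions nevertheless attain the bound up to an additive constant in a
wide range. For every $q\in[0.1,0.9]$ and every $n$, some Boolean function has a
Fourier distribution within $O(1)$ bits of the $q$-biased product measure. In
particular, for $n/10\le t\le n/2$, the largest entropy of a Boolean function of
total influence at most $t$ is $n\,h(t/n)-O(1)$. We also find the largest entropy,
up to $O(\sqrt n\log n)$, when both the degree and the influences are prescribed,
the influences are at most $1/2$, and the degree is at most twice their sum.
\end{abstract}

\section{Introduction}

\begin{definition}
Let $f:\{-1,1\}^n\to\{-1,1\}$ be a Boolean function, and write
$f=\sum_{S\subset[n]}\hat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$. The
\emph{spectral sample} of $f$ is the random set that equals $S$ with probability
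$\hat f(S)^2$. The \emph{spectral entropy}, the \emph{influences} and the
\emph{total influence} of $f$ are
\[
\Ent(f)=\sum_S\hat f(S)^2\log\frac1{\hat f(S)^2},\qquad
\Inf_i(f)=\sum_{S\ni i}\hat f(S)^2,\qquad \Inf(f)=\sum_{i=1}^n\Inf_i(f).
\]
The \emph{degree} of $f$ is the largest $|S|$ with $\hat f(S)\ne0$.
\end{definition}

Here and below the cube carries the uniform measure, logarithms are to base $2$,
and $h(x)=-x\log x-(1-x)\log(1-x)$.

The entropy/influence conjecture of Friedgut and Kalai~\cite{FK} states that
$\Ent(f)\le c\cdot\Inf(f)$ for a universal constant $c$. It is open; see
\cite{OWZ,KKLMS,Han} for partial results, and \cite{OT,Hod} for examples showing
that $c$ must exceed $6.45$. Keller, Mossel and
Schlank~\cite[Claim~4.1 and Proposition~3.1]{KMS} proved two unconditional bounds:
\begin{equation}\label{Eq:KMS}
\Ent(f)\le\sum_{i=1}^n h(\Inf_i(f)),\qquad\qquad \Ent(f)\le2\deg(f).
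\end{equation}
By concavity, the first one gives $\Ent(f)\le n\,h(\Inf(f)/n)$.

The first bound is subadditivity of entropy, and it is an equality exactly when the
spectral sample has independent coordinates. Without Booleanity this is easy to
arrange. The function $\prod_j(\sqrt{1-q_j}+\sqrt{-1}\sqrt{q_j}\,x_j)$ has modulus
one, and its spectral sample contains each $j$ independently with probability
$q_j$. (Schechtman~\cite{Schechtman} showed that the conjecture fails for complex
functions of modulus one.) For Boolean functions, on the other hand, equality forces
every influence to be $0$, $1/2$ or $1$; see Claim~\ref{Claim:Equality}. Moreover, the
conjecture predicts that the bound is far from the truth when all the influences are
small. This suggests the following question.

\begin{question}
Can the spectral sample of a Boolean function have nearly independent coordinates
of a bias other than $1/2$? More generally, for which influences and degrees are the
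bounds~\eqref{Eq:KMS} the only restrictions on the entropy?
\end{question}

Bent functions, whose Fourier coefficients all have the same absolute value, attain
the first bound. Random functions and the address function attain it up to a constant.
In all these examples every influence is close to $0$ or $1/2$. Tensor powers do not
help, since the deficit $\sum_i h(\Inf_i(f))-\Ent(f)$ is additive under tensor products.
We know of no earlier sequence of Boolean functions with
$\Inf(f)/n\to q\notin\{0,1/2,1\}$ and $\Ent(f)/n\to h(q)$.

\medskip

Our results are of two kinds.

\medskip

\noindent\textbf{Nearly independent spectral samples.} For $q\in(0,1)^n$, let $\mu_q$
be the law of a random set containing each $i$ independently with probability $q_i$.
A number $q$ stands for the constant vector. We measure the distance from $\mu_q$ by the
relative entropy
\begin{equation}\label{Eq:D}
D_q(f)=\sum_S\hat f(S)^2\log\frac{\hat f(S)^2}{\mu_q(S)}
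=\Big(\sum_i h(\Inf_i(f))-\Ent(f)\Big)+\sum_i d\big(\Inf_i(f)\,\|\,q_i\big),
\end{equation}
where $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Both terms on the right are
nonnegative. Hence $D_q(f)$ controls both the deficit in~\eqref{Eq:KMS} and, by Pinsker's
inequality, $\sum_i(\Inf_i(f)-q_i)^2$.

\begin{theorem}\label{Thm:Main}
There is a universal constant $C$ with the following property. For every
$q\in[0.1,0.9]$ and every $n$, some $f:\{-1,1\}^n\to\{-1,1\}$ satisfies
\[
D_q(f)\le C\qquad\text{and}\qquad|\Inf(f)-qn|\le C .
\]
\end{theorem}

Thus, in this range, the extremal problem behind the entropy/influence conjecture can be
solved up to an additive constant.

\begin{corollary}\label{Cor:Max}
Uniformly in $n/10\le t\le n/2$,
\[
\max\big\{\Ent(f):\ f:\{-1,1\}^n\to\{-1,1\},\ \Inf(f)\le t\big\}=n\,h(t/n)-O(1).
\]
\end{corollary}

The influences need not be equal.

\begin{theorem}\label{Thm:Unequal}
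There is a universal constant $C$ such that:
\begin{enumerate}
\item For every $q\in[0.16,0.84]^n$, some Boolean $f$ satisfies $D_q(f)\le C$ and
$\sum_i|\Inf_i(f)-q_i|\le C$.
\item For every $q\in[0.1,0.9]^n$, some Boolean $f$ satisfies $D_q(f)\le Cn^{1/3}$.
\end{enumerate}
\end{theorem}

If the entropy/influence conjecture holds with constant $c$, then the conclusion of
Theorem~\ref{Thm:Main} fails for $q<2^{-c}$, so some restriction on $q$ is expected. We
do not determine the exact range.

\medskip

\noindent\textbf{Prescribed degree and influences.} The next result allows arbitrarily
small influences, and shows that the two bounds in~\eqref{Eq:KMS} are jointly sharp.
Recall that $\deg(f)\ge\Inf(f)$ for every Boolean $f$.

\begin{theorem}\label{Thm:Degree}
Let $n\ge2$, let $q\in[0,1/2]^n$, put $Q=\sum_iq_i$, and let $Q\le k\le2Q$. Then there is a
Boolean function $f$ with $\deg(f)\le k$,
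\[
\sum_i|\Inf_i(f)-q_i|\le C\sqrt n,\qquad\text{and}\qquad
\Ent(f)\ge\min\Big\{2k,\ \sum_ih(q_i)\Big\}-C\sqrt n\log n,
\]
where $C$ is a universal constant.
\end{theorem}

The closest earlier results concern plateaued functions, whose nonzero Fourier
coefficients all have the same absolute value. Tarannikov~\cite{Tarannikov}, in the
language of resilient functions, constructed plateaued functions of degree $k$ and entropy
$2k-2$ on about $2.38k$ variables, without prescribing the influences.
Potapov~\cite{Potapov} proved that plateaued functions satisfy $\Ent(f)\le4\,\Inf(f)$,
which is sharp by examples of Li and Tang~\cite{LiTang}. So for plateaued functions, an entropy
close to $2k$ essentially forces the condition $k\le2Q$ of Theorem~\ref{Thm:Degree}.

\medskip

All our functions are computed by random decision trees with random signs at the leaves.
A single leaf has too little spectral entropy. However, different branches query
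independently chosen coordinates, and we show that if the tree branches fast enough, then the
spectra of the leaves cover the target distribution evenly. Letting the values of some
variables decide how the others are used is the idea behind the address function and the
Maiorana--McFarland construction~\cite{McFarland}. The covering is in the spirit of Wyner's
soft covering lemma~\cite{Wyner}, and we analyze it by the size-biasing (``spine'') method for
branching processes~\cite{LPP}.

Section~\ref{sec:trees} contains the construction. Theorems~\ref{Thm:Main}
and~\ref{Thm:Unequal} are proved in Section~\ref{sec:product}, and Theorem~\ref{Thm:Degree} in
Section~\ref{sec:degree}. Section~\ref{sec:remarks} treats exact equality and biases below
$0.1$.

\section{Random Trees of Signed Partitions}\label{sec:trees}

We begin with the queries that our trees make. Then we define the trees and estimate the
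entropy and the influences of the functions they compute.

\begin{definition}
A \emph{signed partition} on a set $B$ of coordinates is a family $\cP=(\varphi_j)_j$ of
nonzero functions $\varphi_j:\{-1,1\}^B\to\{-1,0,1\}$, called \emph{cells}, whose supports
partition $\{-1,1\}^B$. Its \emph{spectral sample} is the random pair $(j,T)$ taken with
probability $\hat\varphi_j(T)^2$. We write $\Ent(\cP)$ for the entropy of this pair, and put
\[
\Inf_i(\cP)=\Pr[i\in T],\qquad\Inf(\cP)=\E|T|,\qquad\rho(\cP)=\sum_j\|\varphi_j\|_2^4 .
\]
\end{definition}

The probabilities add up to $\sum_j\|\varphi_j\|_2^2=1$. A Boolean function is a signed
partition with one cell; we call the partition $(1)$ \emph{trivial}. If there are at least two
cells, then $\rho(\cP)<1$. An ordinary query is the signed partition
\[
\cD=\Big(\frac{1+x}2,\ \frac{1-x}2\Big),\qquad\text{with}\qquad
\Ent(\cD)=2,\quad\Inf(\cD)=\rho(\cD)=\frac12 .
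\]
The \emph{product} of signed partitions on disjoint sets of coordinates has as its cells all
products of one cell from each factor. Both $\Ent$ and $\Inf$ are additive under products.

\medskip

\noindent\textbf{The construction.} Let $(\cP_1,\ldots,\cP_m)$ be a random sequence of signed
partitions on pairwise disjoint sets $B_1,\ldots,B_m\subset[n]$. The sets may be random too,
and $B_t$ is regarded as part of $\cP_t$. We grow a labelled tree of depth $m$. The root is
labelled by a sample of $\cP_1$. A vertex $v$ with label $\cP_v$ has one child for each cell of
$\cP_v$. A vertex at depth $t-1<m$ is labelled by a fresh sample from the conditional law of
$\cP_t$, given that $\cP_1,\ldots,\cP_{t-1}$ are the labels of its ancestors.

For a vertex $v$, let $\varphi_v$ be the product of the cells on the path to $v$, and let
$\omega(v)=\|\varphi_v\|_2^2$. The supports of the functions $\varphi_\ell$, as $\ell$ runs over
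the leaves, partition the cube. Therefore, with independent uniform signs $\varepsilon_\ell$,
\[
f=\sum_\ell\varepsilon_\ell\varphi_\ell
\]
is a random Boolean function. We call it the function \emph{generated by} $(\cP_t)$.

We describe $f$ in terms of a simpler experiment. Sample the sequence $(\cP_t)$ once, and given
the sequence, take independent spectral samples $(j_t,T_t)$ of its members. Let $p_t$ be the
probability that $\cP_t$ gives to the pair $(j_t,T_t)$. Put $U_t=T_{t+1}\cup\dots\cup T_m$,
and let $\pi_t$ be the conditional law of $U_t$ given $\cP_1,\ldots,\cP_t$. In particular,
$U_m=\emptyset$ and $\pi_m(U_m)=1$.

\begin{lemma}\label{Lemma:Entropy}
The function generated by $(\cP_t)$ satisfies
\[
\E\,\Ent(f)\ \ge\ -\log3-\E\log\sum_{t=1}^mp_1\cdots p_{t-1}\,\pi_t(U_t).
\]
\end{lemma}

\begin{proof}
First fix the tree, and let $\nu(S)=\sum_\ell\hat\varphi_\ell(S)^2$. This is a probability
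distribution. Since $\hat f(S)=\sum_\ell\varepsilon_\ell\hat\varphi_\ell(S)$, we have
$\E_\varepsilon\hat f(S)^2=\nu(S)$ and $\E_\varepsilon\hat f(S)^4\le3\nu(S)^2$. When $\nu(S)>0$,
Jensen's inequality for the density $\hat f(S)^2/\nu(S)$ gives
$\E_\varepsilon[\hat f(S)^2\log\hat f(S)^2]\le\nu(S)\log(3\nu(S))$. Summing over $S$,
\begin{equation}\label{Eq:Signs}
\E_\varepsilon\Ent(f)\ge-\log3-\sum_S\nu(S)\log\nu(S).
\end{equation}

Now walk down the tree as follows: at the vertex of depth $t-1$, take a spectral sample
$(j_t,T_t)$ of its label and move to the child $j_t$. Put $S=T_1\cup\dots\cup T_m$. The labels
on a path involve disjoint coordinates, so the walk produces the leaf $\ell$ and the set $S$
with probability $\hat\varphi_\ell(S)^2$. Thus $S$ has law $\nu$ given the tree,
and~\eqref{Eq:Signs} yields
\[
\E\,\Ent(f)\ge-\log3-\E\log\nu(S).
\]

Let $\mathcal F$ be the information consisting of the labels met by the walk and the pairs
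$(j_t,T_t)$. The law of a label depends only on the labels of its ancestors, and not on which
children were chosen. Hence this information is distributed as in the experiment described
before the lemma. Furthermore, the walk never inspects the subtrees that hang off its path, so
given $\mathcal F$ they are still grown by the original rule.

Fix $t$, and let $j\ne j_t$ index another cell $\varphi_j$ of the $t$th label on the path. A leaf
below the corresponding child has $\varphi_\ell=\varphi_v\,\varphi_j\,\psi_\ell$, where $v$ is the vertex of
the path at depth $t-1$, and $\psi_\ell$ does not depend on the coordinates in
$B_1\cup\dots\cup B_t$. Therefore
\[
\hat\varphi_\ell(S)^2=p_1\cdots p_{t-1}\,\hat\varphi_j(T_t)^2\,\hat\psi_\ell(U_t)^2 .
\]
For any fixed $U$, the sum of $\hat\psi_\ell(U)^2$ over these leaves is the probability that a
walk started at this child produces $U$. Its conditional expectation is therefore $\pi_t(U)$.
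For $t=m$ we also allow $j=j_m$, and then every leaf is counted exactly once. As
$\sum_j\hat\varphi_j(T_t)^2\le1$, we obtain
\[
\E[\nu(S)\mid\mathcal F]\le\sum_{t=1}^mp_1\cdots p_{t-1}\,\pi_t(U_t).
\]
The lemma follows from $\E\log\nu(S)\le\E\log\E[\nu(S)\mid\mathcal F]$.
\end{proof}

Let $W_t=\sum_v\omega(v)^2$, the sum being over the vertices of depth $t$. This is nonincreasing
in $t$. The walk above visits $v$ with probability $\omega(v)$, so $\E W_t$ is the expected value
of $\omega$ at its vertex of depth $t$. That is,
\begin{equation}\label{Eq:W}
\E W_t=\E\big[\rho(\cP_1)\cdots\rho(\cP_t)\big].
\end{equation}

\begin{lemma}\label{Lemma:Influence}
Let $f$ be generated by $(\cP_t)$, and let $J_i=\sum_v\omega(v)\Inf_i(\cP_v)$, the sum being over
the internal vertices.
\begin{enumerate}
\item We have $\E\,\Inf_i(f)=\Pr[i\in T_1\cup\dots\cup T_m]$ and
$\E(\Inf_i(f)-J_i)^2\le2\,\E W_m$.
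\item If the sets $B_t$ are deterministic and the $\cP_t$ are independent, then
$\Var\,\Inf_i(f)\le3\,\E W_{t-1}$ for every $i\in B_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the tree. The functions $e_\ell=\varphi_\ell/\sqrt{\omega(\ell)}$ are orthonormal. Let $\Pi$ be
the orthogonal projection onto the span of $\{x^S:i\in S\}$, and let
$M_{\ell\ell'}=\langle\Pi e_\ell,e_{\ell'}\rangle$. Then
\[
\Inf_i(f)=\sum_{\ell,\ell'}\varepsilon_\ell\varepsilon_{\ell'}
\sqrt{\omega(\ell)\omega(\ell')}\,M_{\ell\ell'}.
\]
The mean over the signs is $\sum_{S\ni i}\nu(S)$. This is the probability that the walk picks
$i$, which is $J_i$; averaging over the tree gives the first formula. The variance over the signs is
\[
2\sum_{\ell\ne\ell'}\omega(\ell)\omega(\ell')M_{\ell\ell'}^2
\le2\sum_\ell\omega(\ell)^2\sum_{\ell'}M_{\ell\ell'}^2\le2W_m ,
\]
by $ab\le(a^2+b^2)/2$, the symmetry of $M$, and Bessel's inequality.

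In the second part, only vertices of depth $t-1$ contribute to $J_i$. Given the labels at smaller
depths, $J_i$ is an average, with weights $\omega(v)$, of independent copies of
$\Inf_i(\cP_t)\in[0,1]$. Hence $\Var J_i\le\E W_{t-1}$, and
$\Var\,\Inf_i(f)\le\E W_{t-1}+2\,\E W_m\le3\,\E W_{t-1}$.
\end{proof}

We will also use some standard estimates. The ratio $h(x)/x$ is decreasing, and
\begin{gather}
2(x-y)^2\le d(x\|y)\le\frac{(x-y)^2}{y(1-y)}\log e,\label{Eq:Div}\\
\binom Ns\ge\frac{2^{Nh(s/N)}}{\sqrt{2N}}\qquad(N\ge1,\ 0\le s\le N),\label{Eq:Binom}\\
|h(x)-h(y)|\le h(|x-y|),\qquad Nh(X/N)\le X\log(eN)+1\quad(0\le X\le N).\label{Eq:Cont}
\end{gather}
For~\eqref{Eq:Binom}, see~\cite[Chapter~10, Lemma~7]{MS}.

\section{Functions with a Nearly Independent Spectral Sample}\label{sec:product}

A Boolean function on $w$ coordinates with total influence $rw$ has entropy at most $w\,h(r)$.
A signed partition can have more, since its entropy includes the choice of the cell. We show that
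a single finite signed partition with such a surplus yields Boolean functions of bounded deficit
in every dimension. Then we exhibit three suitable partitions.

\begin{proposition}\label{Prop:Criterion}
Let $\cP$ be a signed partition on $w$ coordinates with $\Inf(\cP)=rw$, in whose spectral sample
$|T|$ is not constant. Suppose that $0<q_0\le r\le1/2$ and
\[
\frac{\Ent(\cP)}{\Inf(\cP)}>\frac{h(q_0)}{q_0}.
\]
Then there is $C=C(\cP,q_0)$ such that for every $q\in[q_0,r]$ and every $n$, some
$f:\{-1,1\}^n\to\{-1,1\}$ satisfies $D_q(f)\le C$ and $|\Inf(f)-qn|\le C$.
\end{proposition}

The sum in Lemma~\ref{Lemma:Entropy} will be bounded by the following lemma.

\begin{lemma}\label{Lemma:Series}
Let $\xi_1,\ldots,\xi_m$ be independent positive random variables with $|\log\xi_t|\le K$ and
$\E\log\xi_t\le-\delta<0$. For each $t$, let $Z_t\ge0$ be independent of
$(\xi_1,\ldots,\xi_{t-1})$, with $\Pr[Z_t>z]\le2e^{-\gamma z}$ for all $z\ge0$, where $\gamma>0$.
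Then
\[
\E\log\sum_{t=1}^m\xi_1\cdots\xi_{t-1}e^{Z_t}\le C(K,\delta,\gamma).
\]
\end{lemma}

\begin{proof}
Let $\theta=\min\{1,\gamma/2,\delta/(6K^2)\}$. Since $\delta\le K$, we have $\theta K\le1$. The
inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$\E\xi_t^\theta\le1-\theta\delta\ln2+\theta^2K^2\le1-\theta\delta/2$. Integrating the tail bound
gives $\E e^{\theta Z_t}\le3$. By Jensen's inequality and $(\sum a_t)^\theta\le\sum a_t^\theta$, the
expectation in question is at most
\[
\frac1\theta\log\sum_{t\ge1}3\Big(1-\frac{\theta\delta}2\Big)^{t-1}
=\frac1\theta\log\frac6{\theta\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Criterion}]
All constants in this proof depend only on $\cP$ and $q_0$. Adding a dummy coordinate changes
$D_q(f)$ and $\Inf(f)-qn$ by at most $1$, so we may assume that $n=mw$.

Order $[n]$ uniformly at random, and cut the ordering into consecutive blocks $B_1,\ldots,B_m$ of
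size $w$. Independently for each $t$, let $\cP_t$ be a copy of $\cP$ on the ordered block $B_t$ with
probability $\alpha=q/r$, and the trivial partition on $B_t$ otherwise. Let $f$ be generated by
$(\cP_t)$. The pairs $(p_t,|T_t|)$ are independent and identically distributed, with
\[
\E|T_t|=qw,\qquad\E\log(1/p_t)=\alpha\,\Ent(\cP).
\]
By symmetry and Lemma~\ref{Lemma:Influence}, $\E\,\Inf_i(f)=q$ for all $i$.

\medskip\noindent\emph{The entropy.} Put $\beta_t=q^{|T_t|}(1-q)^{w-|T_t|}$ and $\xi_t=p_t/\beta_t$.
Then $\E\log(1/\beta_t)=w\,h(q)$, and so
\[
\E\log\xi_t=qw\Big(\frac{h(q)}q-\frac{\Ent(\cP)}{\Inf(\cP)}\Big)
\le q_0w\Big(\frac{h(q_0)}{q_0}-\frac{\Ent(\cP)}{\Inf(\cP)}\Big)<0 .
\]
Also $4^{-w}\le p_t\le1$ and $q_0^w\le\beta_t\le1$, so $|\log\xi_t|$ is bounded.

Let $t<m$ and $N=(m-t)w$. Given $\cP_1,\ldots,\cP_t$, the law of $U_t$ is invariant under permutations
of the $N$ remaining coordinates, and $|U_t|$ is a sum of $m-t$ independent copies of $|T_1|$. The
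Kolmogorov--Rogozin inequality~\cite{Rogozin} implies that a sum of $M$ independent copies of an
integer random variable, all of whose atoms have mass at most $1-\eta$, has atoms of mass
$O(1/\sqrt{\eta M})$. It applies here with a constant $\eta>0$, since $|T|$ is not constant for $\cP$
and $\alpha\ge q_0/r$. Together with~\eqref{Eq:Binom}, it gives, for $s=|U_t|$,
\[
\pi_t(U_t)\le\frac{C_1}{\sqrt N}\binom Ns^{-1}\le C_2\,2^{-Nh(s/N)}
=C_2\,q^s(1-q)^{N-s}\,2^{N d(s/N\|q)}.
\]
By~\eqref{Eq:Div}, it follows that
\[
\pi_t(U_t)\le C_2\,\beta_{t+1}\cdots\beta_m\,e^{Z_t},\qquad\text{where}\quad
Z_t=\frac{(|U_t|-qN)^2}{q(1-q)N}.
\]
This holds for $t=m$ as well, if we take $Z_m=0$ and $C_2\ge1$. The variable $Z_t$ is independent of
$(\xi_1,\ldots,\xi_{t-1})$, and Hoeffding's inequality gives
$\Pr[Z_t>z]\le2e^{-2q(1-q)z/w}\le2e^{-q_0z/w}$. Now
\[
\sum_{t=1}^mp_1\cdots p_{t-1}\,\pi_t(U_t)\le C_2\,q_0^{-w}\,\beta_1\cdots\beta_m
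\sum_{t=1}^m\xi_1\cdots\xi_{t-1}e^{Z_t},
\]
so Lemmas~\ref{Lemma:Entropy} and~\ref{Lemma:Series} give $\E\,\Ent(f)\ge n\,h(q)-C_3$. By definition,
\begin{equation}\label{Eq:Cross}
D_q(f)=\sum_i\Big(\Inf_i(f)\log\frac1{q_i}+(1-\Inf_i(f))\log\frac1{1-q_i}\Big)-\Ent(f),
\end{equation}
where here all $q_i$ equal $q$. Hence $\E D_q(f)=n\,h(q)-\E\,\Ent(f)\le C_3$.

\medskip\noindent\emph{The total influence.} The partition $\cP$ has at least two cells. Otherwise it
would be a Boolean function, and~\eqref{Eq:KMS} would give
$\Ent(\cP)/\Inf(\cP)\le h(r)/r\le h(q_0)/q_0$. So by~\eqref{Eq:W}, $\E W_t\le\lambda^t$, where
$\lambda=1-(q_0/r)(1-\rho(\cP))<1$.

We have $\sum_iJ_i=\sum_v\omega(v)\Inf(\cP_v)$. Given the labels at smaller depths, the vertices of
depth $t$ contribute to this sum an amount with mean $qw$ and variance at most $w^2W_t$. With
Lemma~\ref{Lemma:Influence}, we get
\[
\E|\Inf(f)-qn|\le\sum_{t=0}^{m-1}w\lambda^{t/2}+mw\sqrt{2\lambda^m}\le C_4 .
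\]
Thus some outcome satisfies $D_q(f)+|\Inf(f)-qn|\le C_3+C_4$, and both summands are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Multiplying $f$ by $x_1\cdots x_n$ replaces the spectral sample by its complement, so it suffices
to treat $q\le1/2$. We cover the slightly larger range $[0.0995,1/2]$ by three applications of
Proposition~\ref{Prop:Criterion}.

Each partition has the form $(1_A,1-1_A)$. For such a partition, $T$ is empty with a probability
strictly between $0$ and $1$, so $|T|$ is not constant. Also, $\Inf_i(\cP)$ is half the probability that
flipping $x_i$ changes $1_A$. We read $x_i=1$ as ``true''.

\begin{enumerate}
\item Let $A$ be the event $x_1$, so that $\cP=\cD$. Here $r=1/2$ and
$\Ent(\cP)/\Inf(\cP)=4>4h(1/4)$. This covers $q\in[1/4,1/2]$.

\item Let $A$ be $x_1\wedge x_2$. Of the eight coefficients of the two cells, one equals $3/4$ and
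seven equal $\pm1/4$. Hence $\Ent(\cP)=4-\frac98\log3>2.216$, $\Inf(\cP)=1/2$ and $r=1/4$. The ratio
exceeds $4.43$, while $8h(1/8)<4.35$. This covers $q\in[1/8,1/4]$.

\item Let $A$ be $x_1\wedge(x_2\vee(x_3\wedge(x_4\vee x_5)))$. The five coordinates change $1_A$ with
probabilities $\frac{11}{16},\frac5{16},\frac3{16},\frac1{16},\frac1{16}$, so $\Inf(\cP)=21/32$ and
$r=21/160>1/8$.

Conjunction with a new literal halves and duplicates the absolute values of the coefficients of an
indicator, and complementation changes only the absolute value of the constant term. Starting from
$x_4\vee x_5$ and working outwards, we get the following absolute values, with the constant term
first and with multiplicities in brackets:
\[
\tfrac14\big(3,1^{[3]}\big),\quad\tfrac18\big(3,3,1^{[6]}\big),\quad
\tfrac1{16}\big(11,5,3^{[2]},1^{[12]}\big),\quad
\tfrac1{32}\big(11,11,5^{[2]},3^{[4]},1^{[24]}\big).
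\]
The two cells together therefore have the absolute values
$\frac1{32}(21,11^{[3]},5^{[4]},3^{[8]},1^{[48]})$, and
\[
\Ent(\cP)=10-\frac{441\log21+363\log11+100\log5+72\log3}{512}>3.087 .
\]
The ratio exceeds $4.70$, while $h(0.0995)/0.0995<4.698$. This covers $q\in[0.0995,1/8]$.\qedhere
\end{enumerate}
\end{proof}

The third set is a lexicographic one. Its use is suggested by Hod's lower bounds on the
entropy/influence constant~\cite{Hod}.

\begin{proof}[Proof of Corollary~\ref{Cor:Max}]
The upper bound follows from~\eqref{Eq:KMS}, as $h$ increases on $[0,1/2]$. For the lower bound we may
assume that $n$ is large. Let $C$ be the constant just obtained for the range $[0.0995,1/2]$, and take
$q=(t-C)/n$, which lies in this range. The resulting $f$ has $\Inf(f)\le t$, and by~\eqref{Eq:Cross},
\[
\Ent(f)=n\,h(q)+(\Inf(f)-qn)\log\frac{1-q}q-D_q(f)=n\,h(t/n)-O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Unequal}]
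For the first part, multiplying $f$ by $x_i$ exchanges the roles of $q_i$ and $1-q_i$, so assume that
all $q_i\le1/2$. Take $m=n$ and $B_t=\{t\}$. Independently for each $t$, let $\cP_t=\cD$ with
probability $2q_t$, and let $\cP_t$ be trivial otherwise. Then the $T_t$ are independent, and
$T_t=\{t\}$ with probability $q_t$. Let $\beta_t=q_t$ if $T_t=\{t\}$ and $\beta_t=1-q_t$ otherwise,
and let $\xi_t=p_t/\beta_t$. Now $\pi_t(U_t)=\beta_{t+1}\cdots\beta_m$ exactly, and
\[
\E\log\xi_t=h(q_t)-4q_t\le h(0.16)-0.64<-0.005 .
\]
The sum in Lemma~\ref{Lemma:Entropy} is at most
$(0.16)^{-1}\beta_1\cdots\beta_m\sum_t\xi_1\cdots\xi_{t-1}$. Lemma~\ref{Lemma:Series}, with $Z_t=0$,
therefore gives $\E\,\Ent(f)\ge\sum_ih(q_i)-O(1)$. Since $\E\,\Inf_i(f)=q_i$, it follows
from~\eqref{Eq:Cross} that $\E D_q(f)=O(1)$.

Next, $\E\rho(\cP_t)=1-q_t\le0.84$. By~\eqref{Eq:W} and Lemma~\ref{Lemma:Influence},
$\E(\Inf_i(f)-q_i)^2\le3\cdot0.84^{\,i-1}$. Hence $D_q(f)+\sum_i|\Inf_i(f)-q_i|$ has bounded
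expectation, which proves the first part.

For the second part, round $q$ to a vector $q'\in[0.1,0.9]^n$ that takes $O(n^{1/3})$ distinct values
and has $|q_i-q_i'|\le n^{-1/3}$. Apply Theorem~\ref{Thm:Main} to each class of coordinates on which $q'$
is constant, and let $f$ be the product of the resulting functions. Relative entropy is additive, so
$D_{q'}(f)=O(n^{1/3})$. By~\eqref{Eq:D} and~\eqref{Eq:Div}, both $\sum_ih(\Inf_i(f))-\Ent(f)$ and
$\sum_i(\Inf_i(f)-q_i')^2$ are $O(n^{1/3})$. Then so is $\sum_i(\Inf_i(f)-q_i)^2$, and the same two
formulas give $D_q(f)=O(n^{1/3})$.
\end{proof}

\section{Functions with Prescribed Degree and Influences}\label{sec:degree}

To control the degree separately from the influences, we use a second query,
\[
\cD'=\Big(\frac{x+y}2,\ \frac{x-y}2\Big).
\]
It corresponds to the pairs of ``quasilinear'' variables in Tarannikov's constructions
(see~\cite{Tarannikov}). Like $\cD$, it has two cells of degree $1$ and measure $1/2$, each with two
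coefficients $\pm1/2$. However, $\Inf(\cD')=1$, whereas $\Inf(\cD)=1/2$. Mixing the two gives any ratio
between $1$ and $2$ of degree to total influence. We query the coordinates in decreasing order of
$q_i$, so that the branching gained at large influences is available at small ones.

\begin{proof}[Proof of Theorem~\ref{Thm:Degree}]
We may assume that $Q>0$ and $q_1\ge\dots\ge q_n$. Let $\kappa=k/Q\in[1,2]$ and $w=\lceil\sqrt n\rceil$.
Cut $[n]$ into $m\le w$ consecutive intervals $B_1,\ldots,B_m$, of sizes $1\le w_t\le w$. Put
\[
Q_t=\sum_{i\in B_t}q_i,\qquad a_t=\lfloor2(\kappa-1)Q_t\rfloor,\qquad b_t=\lfloor(2-\kappa)Q_t\rfloor,
\]
and let $k_t=a_t+b_t$ and $s_t=a_t/2+b_t$. Then
\[
\kappa Q_t-2\le k_t\le\kappa Q_t,\qquad Q_t-\tfrac32\le s_t\le Q_t,\qquad a_t+2b_t\le2Q_t\le w_t .
\]
Take the product of $a_t$ copies of $\cD$ and $b_t$ copies of $\cD'$ on disjoint coordinates of $B_t$,
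and apply to it a uniformly random permutation of $B_t$. Call the result $\cP_t$. We do this
independently for each $t$, and let $f$ be generated by $(\cP_t)$.

The partition $\cP_t$ has $2^{k_t}$ cells of equal measure. They have degree $k_t$, and their nonzero
coefficients are $\pm2^{-k_t}$. Consequently,
\[
\deg(f)\le\sum_tk_t\le k,\qquad p_t=4^{-k_t},\qquad\rho(\cP_t)=2^{-k_t}.
\]
The sets $T_t$ are independent. The set $T_t$ has size $b_t+z_t$, where $z_t$ is binomial with
parameters $a_t$ and $1/2$, and given its size it is a uniformly random subset of $B_t$.

\medskip\noindent\emph{The entropy.} The probability of the observed value of $T_t$ is $2^{-L_t}$, where
\[
L_t=\log\binom{w_t}{b_t+z_t}+a_t-\log\binom{a_t}{z_t}.
\]
Changing $z_t$ by one changes $L_t$ by at most $2\log w$. Hence
\begin{equation}\label{Eq:VarL}
\Var L_t\le(2\log w)^2\,\Var z_t=a_t\log^2w .
\end{equation}
By~\eqref{Eq:Binom}, $\E L_t\ge w_t\,\E h(|T_t|/w_t)-O(\log n)$. If $a_t=0$, then $|T_t|=s_t$.
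Otherwise, since $\E|T_t|=s_t$ and $a_t/2\le s_t\le w_t/2$, we get from~\eqref{Eq:Div} that
\[
w_t\,h\Big(\frac{s_t}{w_t}\Big)-w_t\,\E h\Big(\frac{|T_t|}{w_t}\Big)
=w_t\,\E\,d\Big(\frac{|T_t|}{w_t}\,\Big\|\,\frac{s_t}{w_t}\Big)
\le\frac{(a_t/4)\log e}{s_t(1-s_t/w_t)}\le\log e .
\]
By~\eqref{Eq:Cont}, replacing $s_t$ by $Q_t$ changes $w_th(s_t/w_t)$ by $O(\log n)$. As $h$ is concave,
we conclude that
\begin{equation}\label{Eq:MeanL}
\E L_t\ge\sum_{i\in B_t}h(q_i)-O(\log n).
\end{equation}

The $t$th term of the sum in Lemma~\ref{Lemma:Entropy} is $2^{-R_t}$, where
\[
R_t=2(k_1+\dots+k_{t-1})+L_{t+1}+\dots+L_m .
\]
So $\E\,\Ent(f)\ge\E\min_tR_t-\log(3m)$. The $L_t$ are independent, so Doob's $L^2$ maximal inequality
and~\eqref{Eq:VarL} give $\E\max_t|R_t-\E R_t|\le2\sqrt n\log w$. Define
\[
G(j)=\sum_{i\le j}2\kappa q_i+\sum_{i>j}h(q_i)\qquad(0\le j\le n).
\]
If $j$ is the last element of $B_t$, then $\E R_t\ge G(j)-O(\sqrt n\log n)$. This follows
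from~\eqref{Eq:MeanL}, from the lower bound on $k_1,\ldots,k_{t-1}$, and from $2\kappa Q_t\le2w$.

The increments of $G$ are $2\kappa q_j-h(q_j)$. Since $q_j$ is nonincreasing and $h(x)/x$ is decreasing,
they are nonnegative up to some point and nonpositive from then on. Thus the minimum of $G$ is attained
at $0$ or at $n$, and equals $M=\min\{2k,\sum_ih(q_i)\}$. Altogether,
\begin{equation}\label{Eq:MeanEnt}
\E\,\Ent(f)\ge M-O(\sqrt n\log n).
\end{equation}

\medskip\noindent\emph{The influences.} Let $X=\sum_i|\Inf_i(f)-q_i|$. For $i\in B_t$ we have
$\E\,\Inf_i(f)=s_t/w_t$, and by monotonicity of the $q_i$,
\[
\sum_t\sum_{i\in B_t}\Big|\frac{s_t}{w_t}-q_i\Big|
\le\sum_t\Big(\frac32+w\big(\max_{i\in B_t}q_i-\min_{i\in B_t}q_i\big)\Big)\le2w .
\]
If $k_t=0$, then $\Inf_i(f)=0=s_t$ for all $i\in B_t$. For the other $t$,
Lemma~\ref{Lemma:Influence} gives
\[
\E\sum_{i\in B_t}\Big|\Inf_i(f)-\frac{s_t}{w_t}\Big|\le\sqrt3\,w\,2^{-(k_1+\dots+k_{t-1})/2},
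\]
and the integers $k_1+\dots+k_{t-1}$ are distinct for these $t$. Hence $\E X=O(\sqrt n)$.

\medskip\noindent\emph{Choosing $f$.} By~\eqref{Eq:KMS}, \eqref{Eq:Cont} and concavity, every outcome
satisfies
\[
\Ent(f)\le M+n\,h(X/n)\le M+X\log(en)+1 .
\]
So $Y=M+X\log(en)+1-\Ent(f)$ is nonnegative, and $\E Y=O(\sqrt n\log n)$ by~\eqref{Eq:MeanEnt}. By Markov's
inequality, some outcome has both $X\le3\,\E X$ and $Y\le3\,\E Y$. Since $\Ent(f)\ge M-Y$, this outcome has
the required properties.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

We end with two remarks on the limits of Theorem~\ref{Thm:Main}.

\medskip

\noindent\textbf{Exact independence.} For $q\ne1/2$, an arithmetic obstruction prevents the deficit from
being zero.

\begin{claim}\label{Claim:Equality}
A Boolean function satisfies $\Ent(f)=\sum_ih(\Inf_i(f))$ if and only if $f=x^T\cdot g$, where $g$ is a
bent function on a (possibly empty) set $A$ of coordinates disjoint from $T$. In particular, all its
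influences then lie in $\{0,1/2,1\}$.
\end{claim}

\begin{proof}
Functions of this form have a spectral sample with independent coordinates. Conversely, assume
independence, and let $T=\{i:\Inf_i(f)=1\}$ and $A=\{i:0<\Inf_i(f)<1\}$. Then $f=x^Tg$, where $g$ is a
Boolean function of the coordinates in $A$, and $\hat g(S)$ is a nonzero integer multiple of $2^{-|A|}$ for
every $S\subset A$. Write $|\hat g(\{i\})/\hat g(\emptyset)|=a_i/b_i$ in lowest terms. By independence,
there is $c>0$ such that
\[
|\hat g(S)|=c\,N_S,\qquad\text{where}\quad N_S=\prod_{i\in S}a_i\prod_{i\in A\setminus S}b_i .
\]
No prime divides all the $N_S$. So $c$ is an integer combination of Fourier coefficients, and hence an
integer multiple of $2^{-|A|}$. On the other hand, $g(1,\ldots,1)=\pm1$ is an integer multiple of $c$. It
follows that $1/c$ is an integer dividing $2^{|A|}$. By Parseval's identity,
$\prod_{i\in A}(a_i^2+b_i^2)=c^{-2}$, so every $a_i^2+b_i^2$ is a power of $2$. A sum of two coprime
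squares is not divisible by $4$. Therefore $a_i=b_i=1$ for all $i$, and $g$ is bent.
\end{proof}

We do not know whether, for some fixed $q\ne1/2$, one can have $D_q(f)\to0$ as $n\to\infty$.

\medskip

\noindent\textbf{Smaller biases.} The value $0.1$ comes from a partition small enough to check by hand.
The next claim shows that, down to $0.067$, Proposition~\ref{Prop:Criterion} captures every bias at which
the bound $n\,h(q)$ is asymptotically sharp, except possibly for an endpoint. In particular, a deficit of
$o(n)$ at one bias gives a bounded deficit at all larger biases below $1/2$.

\begin{claim}
Let $0.067\le q_1<q<1/2$. Suppose that there are Boolean functions $f_n$ on $n$ variables with
$\Inf(f_n)/n\to q_1$ and $\Ent(f_n)/n\to h(q_1)$. Then the conclusion of Theorem~\ref{Thm:Main} holds for
$q$, with a constant independent of $n$.
\end{claim}

\begin{proof}
Let $\Lambda$ be the affine function with $\Lambda(q_1)=h(q_1)$ and $\Lambda(1/2)=2$. The tangent to $h$ at
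$q_1$ takes at $1/2$ the value $-\frac12\log(q_1(1-q_1))$, which is at most $2$ because
$q_1(1-q_1)\ge1/16$. By strict concavity, $\Lambda(q)>h(q)$. Fix $r\in(q,1/2)$ with
$\Lambda(r)/r>h(q)/q$, and let $\cP$ be the product of $(f_n)$ with $\lfloor n(r-q_1)/(1/2-r)\rfloor$ copies
of $\cD$. As $n\to\infty$, the total influence and the entropy of $\cP$ per coordinate tend to $r$ and
$\Lambda(r)$. The copies of $\cD$ make $|T|$ nonconstant. So for one sufficiently large $n$,
Proposition~\ref{Prop:Criterion} applies to $\cP$ with $q_0=q$.
\end{proof}

It remains open to show that the bound $n\,h(q)$ fails to be asymptotically sharp for even one
$q\in(0,1/2)$. This would follow from the entropy/influence conjecture. By Corollary~\ref{Cor:Max}, any such
$q$ is smaller than $0.1$.

\end{document}
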